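# Model Collapse in Nonlinear Reflow: Input Noise Erases Bounded Data in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow retrains a rectified flow on noise–image pairs made by its previous version. Zhu et al. (2024) proposed that this loop collapses like a recursively trained denoising autoencoder, and that pairs obtained by inverting real images prevent the collapse. Their rigorous results concern a linear autoencoder. We decide both questions for the nonlinear Reflow iteration in every dimension $d$. We work in the population model where each round exactly minimizes the flow matching loss with Gaussian input noise of size $0<b\le1$.

With exact integration, Reflow turns every generator with outputs in a ball of radius $L$ into a translation of its input noise, up to mean error $\epsilon$, within $\mathrm{poly}(d,L,1/b,1/\epsilon)$ rounds. If instead the initial displacement is bounded by $L$, convergence is exponential with time constant $\widetilde O(dL^2/b^4)$, and order $1/b^2$ rounds can be necessary. For bounded displacement and bounded data, the generator converges to a translation at every proportion of inverted real pairs, including 100%. Finally, when $b$ is known, noising the real images before inversion and rescaling their latents reverses the collapse: the model converges to the data distribution blurred once.

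## 1. Introduction

Generative models that are trained repeatedly on their own samples can lose the distribution they started from. This is called *model collapse* (Shumailov et al., 2023; Alemohammad et al., 2023). Rectified flow (Liu et al., 2023) uses such a loop deliberately. Its Reflow procedure pairs each noise vector with the image generated from it, then fits a new flow to the segments joining the pairs.

With perfect regression and integration, Reflow preserves the generated distribution and straightens the trajectories. In practice, quality falls from round to round. Zhu et al. (2024) traced this decline to the regularization caused by noisy inputs, and proved collapse for a linear denoising autoencoder (DAE). Their passage to rectified flow, in their Proposition 4.4, assumes that each step of the flow behaves like that autoencoder. They also introduced Real-data Augmented (RA) Reflow, which adds real images paired with their inverted latents.

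This leaves two questions about the actual iteration. *Does input noise make nonlinear Reflow collapse, and how quickly? Can inverted real data stop it?*

The next generated distribution depends on the whole noise-to-image map, so there is no closed recursion for distributions. The flow can also open gaps between modes, across which a kernel of width $b$ has weight $e^{-\Theta(1/b^2)}$. One might therefore expect separated modes to survive for exponentially many rounds. We prove that, without real data, they do not.

**Contribution.** All results assume infinite training data and exact minimization of the noisy-input loss.

- **Collapse in polynomial time (Theorem 4.2).** With exact integration, Reflow takes every generator with bounded outputs or bounded displacement close to a map $z\mapsto z+c$ in polynomially many rounds. This includes a perfect generator of any bounded dataset. No smoothness, log-concavity or product structure is needed.
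- **Inverted real data do not prevent collapse (Theorem 4.5).** For bounded data and bounded initial displacement, RA Reflow converges to a translation at every mixing ratio. With exact integration and a positive synthetic fraction, the delay is at most polynomial in the same parameters and a real-to-synthetic density ratio.
- **Reversing collapse (Theorem 5.1).** If $b$ is known, a small change to the real pairs makes the model converge to the once-blurred data distribution. Started from independent pairs, it keeps that distribution exactly and still straightens, up to an error that vanishes with $b$.

The main idea is that each training pair has a random ancestor in the previous round, and displacement is a martingale along the ancestral line. The line can deviate from an explicit Markov chain only by spending the martingale's variance. That variance is finite, so the line must eventually mix.

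## 2. Related Work

### 2.1 Model Collapse in Generative Models

Bertrand et al. (2023) and Gerstgrasser et al. (2024) show that real data stabilize likelihood training and linear regression. Khelifa et al. (2026) find the limit of recursively trained diffusion models with early stopping. Their recursion is affine in the distribution, and any positive real fraction leaves a trace of the data in the limit. Theorem 4.5 shows that paired retraining behaves differently.

Repeated smoothing is known to degenerate in kernel self-distillation (Mobahi et al., 2020) and in blurring mean shift (Cheng, 1995). In Reflow, the smoothing weights are set by an ODE that changes every round. We borrow the ancestral viewpoint from voter models (Holley and Liggett, 1975). The use of a finite quadratic variation along a backward chain has a precedent in averaging dynamics (Touri and Nedić, 2014). The new estimate is Lemma A.4, which turns that variation into control of the transition kernel itself.

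### 2.2 Reflow and Efficient Sampling

Liu et al. (2023) prove marginal preservation and straightening for exact Reflow. Hertrich et al. (2025) and Chambolle and Hertrich (2026) study its fixed points and limit points. Their schemes preserve both marginals, including the variant that refreshes the source with Gaussian noise. Kim et al. (2025) observe drift empirically and reduce it by perturbing the inverted latents of real images. Section 5 is related to these two perturbations, but adds the noise to the image before inversion.

## 3. Preliminaries

Let $\gamma=\mathcal N(0,I_d)$, $\varphi_b=\mathcal N(0,b^2I_d)$ and $\beta=1+b^2$, where $0<b\le1$. We identify these laws with their densities. The data law $p$ is supported in the centered ball of radius $L\ge1$. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.1 Flow Matching with Input Noise

Given a random pair $(X_0,X_1)$ and an independent $\xi\sim\gamma$, set
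$$X_t=(1-t)X_0+tX_1,\qquad W_t=X_t+b\xi .$$
The learner minimizes
$$\int_0^1\mathbb E\,|v_t(W_t)-(X_1-X_0)|^2\,dt$$
over all measurable fields. This is the conditional flow matching loss of Tong et al. (2024) with noise scale $b$. As in a DAE, the input is corrupted and the target is clean, which regularizes the fit (Bishop, 1995). We use the continuous version of the minimizer,
$$v_t(y)=\frac{\mathbb E[(X_1-X_0)\,\varphi_b(y-X_t)]}{\mathbb E[\varphi_b(y-X_t)]}.\tag{1}$$
The trained generator is the time-one map of $\dot y_t=v_t(y_t)$. Integration is exact unless stated otherwise. Lemma A.1 shows that all the flows below are well defined.

### 3.2 Reflow and RA Reflow

Let $T_k$ be the generator after round $k$, and let $\mu_k=(T_k)_\#\gamma$. For a synthetic fraction $\lambda\in[0,1]$, the generator $T_{k+1}$ is trained on a mixture of:

1. synthetic pairs $(z,T_k(z))$ with $z\sim\gamma$, with probability $\lambda$;
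2. real pairs $(T_k^{-1}(x),x)$ with $x\sim p$, with probability $1-\lambda$.

Ordinary Reflow is the case $\lambda=1$, where $T_0$ may be any measurable map. The case $\lambda<1$ is RA Reflow with pairs regenerated once per round.

We use two conditions on the initial model.

- **(B) Bounded displacement.** Every pair $(z,x)$ produced by the initial model satisfies $|x-z|\le L$. This holds whenever the pretrained velocity is bounded by $L$.
- **(G) Linear growth.** $|T_0(z)-z|\le L+|z|$ for all $z$. This holds whenever $|T_0|\le L$, and so covers perfect generators of $p$.

## 4. Theoretical Analysis of Model Collapse

### 4.1 Reflow as an Averaging Process

Label each pair by the endpoint that does not depend on the model. A *state* is $s=(a,\tau)$, where $\tau=0$ if $a$ is a noise vector and $\tau=1$ if $a\in\operatorname{supp}p$ is a real image. States have the same law in every round:
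$$r=\lambda\,\gamma\otimes\delta_0+(1-\lambda)\,p\otimes\delta_1 .$$
Let $u_k(s)$ be the displacement, image minus noise, that model $k$ assigns to $s$. The corresponding segment is at $a+(t-\tau)u_k(s)$ at time $t$.

Fix $s$, and let $y_t$ be the trajectory of model $k+1$ with $y_\tau=a$. Define probability measures on states $s'=(a',\tau')$ by
$$\Pi_t(ds')\propto\exp\Big(-\frac{|y_t-a'-(t-\tau')u_k(s')|^2}{2b^2}\Big)\,r(ds'),\qquad P_k(s,\cdot)=\int_0^1\Pi_t\,dt.\tag{2}$$
By (1), $v_t(y_t)=\Pi_t(u_k)$. Integrating over $t$ gives
$$u_{k+1}=P_ku_k.\tag{3}$$
In particular, (B) persists in all rounds.

**Definition 4.1 (Ancestral chain).** Starting from a state $s_0$ in round $K$, draw $s_{j+1}\sim P_{K-j-1}(s_j,\cdot)$ for $0\le j<K$. By (3), $M_j=u_{K-j}(s_j)$ is a martingale.

### 4.2 Does Nonlinear Reflow Collapse?

> **Theorem 4.2.** Let $\lambda=1$.
>
> **(a)** Under (B), there is $c\in\mathbb R^d$ such that, for all $k$ and $z$,
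> $$|T_k(z)-z-c|\le CL(1+|z|)\,e^{-k/K_0},\tag{4}$$
> where $K_0=C\,dL^2b^{-4}\log^2(2d/b)$.
>
> **(b)** Under (G), let $c_k$ be the mean of $\mu_k$. For $0<\epsilon\le1$ and every $k\ge(CdL/(b\epsilon))^C$,
> $$W_1\big(\mu_k,\mathcal N(c_k,I_d)\big)\le\mathbb E_{z\sim\gamma}|T_k(z)-z-c_k|\le\epsilon .$$

The collapsed model returns its input noise plus a shift. It has lost the modes, the covariance and any low-dimensional structure of the data.

The proof is in Appendix A.4. If $u_k$ were constant, the ancestral kernel would be
$$G(z,\cdot)=\mathcal N\big(z/\beta,\ (b^2/\beta)I_d\big),$$
which mixes in $\widetilde O(b^{-2})$ steps. The squared Hellinger distance from the true kernel to $G$ is at most about $d/b^2$ times the conditional variance of the next martingale increment. The reason is that nearby noise vectors always interact near $t=0$, however far apart their images are.

Under (B), the total variance of the martingale is at most $L^2$. A long ancestral line therefore contains a window in which it follows $G$ long enough to forget its starting point.

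The next result describes the early rounds and gives a lower bound on the collapse time.

> **Proposition 4.3.** For $\lambda=1$ and under (G),
> $$\mathrm{TV}\big(\mu_k,\ \mu_0*\mathcal N(0,kb^2I_d)\big)\le kb^2\sqrt{d/8}.$$
> Moreover, there is an absolute $c_0>0$ with the following property. In every dimension, some $T_0$ satisfying (B) with $L=1$ has $\inf_cW_1(\mu_k,\mathcal N(c,I_d))\ge c_0$ for all $k\le c_0/b^2$.

**Remark 4.4 (Connection to the linear DAE).** If $\lambda=1$ and $T_0(z)=\sigma_0z$ with $\sigma_0\ge0$, then $T_k(z)=\sigma_kz$ with $\sigma_k^2-1=(1+b^2)^{-k}(\sigma_0^2-1)$. This is the geometric factor in Theorem 4.2 of Zhu et al. (2024) at unit signal size. Their Proposition 4.4 predicts a constant output. In the present model, the quantity that becomes constant is the displacement.

### 4.3 Does Inverted Real Data Prevent Collapse?

For $\lambda>0$, define the real-to-synthetic density ratio
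$$\kappa=1+\frac{1-\lambda}{\lambda}\sup_{z\in\mathbb R^d,\ |c|\le L}\frac{(p*\varphi_b)(z+c)}{(\gamma*\varphi_b)(z)} .$$

> **Theorem 4.5.** Assume (B).
>
> **(a)** For every $\lambda\in[0,1]$, the bound (4) holds for some $c$, with a finite $K_0$ depending only on $d,L,b$. This remains true if generation and inversion use explicit Euler steps on any grid.
>
> **(b)** For $\lambda>0$ and exact integration, one can take $K_0=(C\kappa dL/b)^C$.

One always has $\kappa\le\lambda^{-1}(\beta/b^2)^{d/2}e^{2L^2}$. If $p$ has a bounded density, then $\kappa$ stays bounded as $b\to0$. In high dimension $\kappa$ can be exponentially large, so the theorem leaves room for a substantial delay.

There is no conflict with Proposition 4.5 of Zhu et al. (2024). In their DAE, a real image is itself the regression target. In RA Reflow, its target is $x-T_k^{-1}(x)$, which the model supplies. Real data thus change the weights in (3), but add no new values to average.

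## 5. Mitigating Model Collapse in Reflow

The learner transports the law of $X_0+b\xi$ to the law of $X_1+b\xi$. RA Reflow ignores this blur when it builds the next pairs. Accounting for it at both ends changes the outcome.

Assume $b<1$, and put $\theta=\sqrt{1-b^2}$ and $p_b=p*\varphi_b$. **Noise-matched RA Reflow** repeats two steps.

1. Draw $X\sim p$ and $\xi'\sim\gamma$ independently, and compute $\hat Z=T_k^{-1}(X+b\xi')$.
2. Train $T_{k+1}$ on the pairs $(\theta\hat Z,X)$, using the learner (1).

Measure straightness by
$$S_k=\mathbb E\int_0^1|\dot y_t-(y_1-y_0)|^2\,dt,$$
where $y_t$ is the trajectory of model $k$ from $y_0\sim\gamma$.

> **Theorem 5.1.** **(a)** Let $T_0$ be a Borel bijection for which $\nu_0=(T_0^{-1})_\#p_b$ is sub-Gaussian. For $k\ge1$, noise-matched RA Reflow satisfies
> $$\mathrm{KL}(p_b\,\|\,\mu_k)\le\frac{W_2^2(\nu_0,\gamma)}{2(e^{kb^2}-1)}.$$
>
> **(b)** If $T_0$ is trained on independent pairs $(\theta Z,X)$ with $Z\sim\gamma$ and $X\sim p$, then $\mu_k=p_b$ for every $k$, and
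> $$\frac1K\sum_{k=1}^KS_k\le\frac{(L+2\sqrt d)^2}{K}+2bd+2b^2L\sqrt d .$$

Part (a) applies even to a fully collapsed model $T_0(z)=z+c$. The learner's input noise now performs an Ornstein–Uhlenbeck step on the latents of the real data, which drives their law to $\gamma$. The proof is in Appendix A.7.

## 6. Conclusion

Input noise alone makes nonlinear Reflow forget any bounded dataset in polynomially many rounds. From a model with bounded displacement, plain inversion of real images does not prevent collapse, while noise-matched inversion reverses it.

These are population results for the learner (1), and they do not cover finite samples or neural network optimization. At the very small explicit noise used by Zhu et al. (2024), Proposition 4.3 shows that this noise has little effect over a few rounds. Applying our results to such experiments would require reading $b$ as an effective smoothing scale. Noise matching needs that scale to be known, and on a finite dataset it recovers the blurred empirical distribution. The gap between $b^{-2}$ and $b^{-4}$ remains open.

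# Appendix A. Proofs

## A.1 Conventions and Well-Posedness

Total variation takes values in $[0,1]$. We write $h(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. It is convex in $P$, and $\mathrm{TV}\le\sqrt{2h}$. The entropy inequality, applied to the function $|x|^2/4$, gives
$$\nu(|x|^2)\le4\,\mathrm{KL}(\nu\|\gamma)+2d.\tag{5}$$

**Lemma A.1.** *If $(X_0,X_1)$ is sub-Gaussian, the field (1) generates diffeomorphisms $\Phi_t$. These maps and their inverses grow at most linearly, and $\Phi_t$ pushes $\mathrm{Law}(W_0)$ to $\mathrm{Law}(W_t)$.*

*Proof.* The field is $C^1$, by differentiation under the expectation. For small $\eta>0$, two applications of Jensen's inequality give
$$e^{\eta|v_t(y)|^2}\le\frac{\mathbb E\,e^{\eta|X_1-X_0|^2}}{\mathbb E\,e^{-|y-X_t|^2/2b^2}}\le\mathbb E\big[e^{\eta|X_1-X_0|^2}\big]\,e^{\mathbb E|y-X_t|^2/2b^2}.$$
So $v$ grows at most linearly, and Grönwall's inequality gives existence and growth of the flow in both directions.

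Since $v_t(W_t)=\mathbb E[\dot W_t\mid W_t]$, the laws of $W_t$ solve the continuity equation for $v$. A weakly continuous probability solution with a locally Lipschitz, integrable velocity is transported by the flow (Ambrosio et al., 2008, Proposition 8.1.8). ∎

By induction, the lemma applies in every round of all our iterations.

We also use the following fact. Let $M_0,\dots,M_K$ be a martingale with $\mathbb E|M_K|^2\le U$, and let $K\ge2m$. Orthogonality of increments gives $\sum_{j\le K-m}\mathbb E|M_{j+m}-M_j|^2\le mU$. Hence at least four fifths of the indices $j\in\{0,\dots,K-m\}$ satisfy
$$\mathbb E|M_{j+m}-M_j|^2\le10mU/K.\tag{6}$$

## A.2 Drift and Contraction

Put $V(a,\tau)=|a|$ and $R_0=C(L+b\sqrt d)/b^2$, with $C$ sufficiently large.

**Lemma A.2.** *If $|u_k|\le L$, then $P_kV\le(1-b^2/4)V+b^2R_0/4$. If also $\lambda=1$, then*
$$\mathrm{KL}\big(P_k(z,\cdot)\,\|\,\gamma\big)\le C(|z|^2+R_0^2).\tag{7}$$

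*Proof.* Fix $s=(a,\tau)$ and $t$. Real ancestors have $V\le L$, so it suffices to consider $\Pi_t$ conditioned on a synthetic ancestor $\zeta$. Its density is proportional to
$$\gamma(\zeta)\exp\big(-|a-\zeta+e(\zeta)|^2/2b^2\big),\qquad e(\zeta)=y_t-a-t\,u_k(\zeta,0),\quad|e|\le2L .$$
Substitute $\zeta=a/\beta+b\chi/\sqrt\beta$. The law $\nu$ of $\chi$ is proportional to $\exp(g)\gamma$, where
$$g=-\frac{e\cdot(a-\zeta)}{b^2}-\frac{|e|^2}{2b^2},\qquad|g|\le2L|a|+\frac{2L|\chi|}b+\frac{2L^2}{b^2}.$$
Jensen's inequality gives $\mathrm{KL}(\nu\|\gamma)\le\nu(g)-\gamma(g)$. Combining this with (5) and solving the resulting quadratic inequality yields
$$\nu(|\chi|^2)+\mathrm{KL}(\nu\|\gamma)\le C(L|a|+L^2/b^2+d).$$
Therefore
$$\mathbb E|\zeta|\le|a|/\beta+C\big(b\sqrt{L|a|}+L+b\sqrt d\big).$$
The first claim follows from $1/\beta\le1-b^2/2$ and $Cb\sqrt{L|a|}\le b^2|a|/4+C^2L$.

For $\lambda=1$ and $a=z$, we have $\mathrm{KL}(\Pi_t\|G(z,\cdot))=\mathrm{KL}(\nu\|\gamma)$. Also
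$$\frac{dG(z,\cdot)}{d\gamma}\le(\beta/b^2)^{d/2}e^{|z|^2/2}.$$
These bounds give (7) for $\Pi_t$, and convexity gives it for $P_k$. ∎

The next lemma is the argument of Hairer and Mattingly (2011), applied to kernels that vary with the round.

**Lemma A.3.** *Assume (B). Let $K\ge6/b^2$ and $0<\alpha\le1$. Suppose every product $Q=P_{k+K-1}\cdots P_k$ satisfies*
$$\mathrm{TV}\big(Q(s,\cdot),Q(s',\cdot)\big)\le1-\alpha\quad\text{whenever }V(s),V(s')\le8R_0.\tag{8}$$
*Then (4) holds with $K_0=3K/\alpha$.*

*Proof.* Lemma A.2 gives $QV\le V/4+R_0$. Set $\eta=\alpha/(4R_0)$ and $W=V(s)+V(s')$. Suppose $|f(s)-f(s')|\le1+\eta W$ for all pairs of states.

If $W\le8R_0$, a maximal coupling gives
$$|Qf(s)-Qf(s')|\le1-\alpha+\eta(W/4+2R_0)\le(1-\alpha/2)(1+\eta W).$$
If $W>8R_0$, then $\eta W>2\alpha$, and any coupling gives
$$|Qf(s)-Qf(s')|\le1+\eta W/2\le(1-\alpha/3)(1+\eta W).$$
By (3), it follows that
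$$|u_k(s)-u_k(s')|\le2L(1-\alpha/3)^{\lfloor k/K\rfloor}(1+\eta W).$$

Let $o=(0,0)$. For $k'\ge k$, the value $u_{k'}(o)$ is an average of $u_k$ under a law with mean $V$ at most $R_0$. Thus
$$|u_{k'}(o)-u_k(o)|\le3L(1-\alpha/3)^{\lfloor k/K\rfloor}.$$
So $u_k(o)$ converges to some $c$, and the last two displays give (4). ∎

## A.3 Comparison with a Frozen Chain

For $c\in\mathbb R^d$, set $\zeta_c(a,\tau)=a-\tau c$ and
$$G_c(s,ds')\propto\exp\big(-|\zeta_c(s)-\zeta_c(s')|^2/2b^2\big)\,r(ds').$$
This is the kernel (2) for the constant displacement $u\equiv c$. When $\lambda=1$, it equals $G$ on synthetic states, whatever $c$ is.

**Lemma A.4 (Deviation costs variance).** *Fix $s$, $k$ and $c$, and put*
$$q=\int|u_k(s')-c|^2\,P_k(s,ds').$$
*Suppose that $D\ge1$, $0<\varepsilon\le e^{-3}$, and*
$$G_c\big(s,\{s':|\zeta_c(s')-\zeta_c(s)|>jbD\}\big)\le\varepsilon^j\quad\text{for }j=1,2,\dots\tag{9}$$
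*Then*
$$h\big(P_k(s,\cdot),G_c(s,\cdot)\big)\le C\big(\Gamma D^2q/b^2+\varepsilon\big).$$
*For $\lambda=1$ one can take $\Gamma=1$, without any boundedness assumption. For general $\lambda$ one can take $\Gamma=2LD/b$, provided that $|u_k|\le L$ and $|c|\le L$.*

*Proof.* Write
$$\mathsf G=G_c(s,\cdot),\quad z=\zeta_c(s),\quad\zeta=\zeta_c(s'),\quad\delta=b/D,\quad\rho=|u_k(s')-c|.$$
Put $q_t=\Pi_t(\rho^2)$, so that $q=\int_0^1q_t\,dt$. Since $h\le1$, we may assume $q\le\delta^2/(4\Gamma)$.

*Step 1: the likelihood ratio.* The vector in the exponent of (2) is $z-\zeta+e_t$, where
$$e_t=\int_\tau^t\big(v_{t'}(y_{t'})-c\big)\,dt'-(t-\tau')\big(u_k(s')-c\big).$$
Since $|v_t(y_t)-c|\le\sqrt{q_t}$, we have $|e_t|\le\sqrt q+|t-\tau'|\rho$. Thus $\Pi_t=e^{g_t}\mathsf G/N_t$, with
$$g_t=-\frac{e_t\cdot(z-\zeta)}{b^2}-\frac{|e_t|^2}{2b^2},\qquad N_t=\mathsf G(e^{g_t}).$$
Define
$$Y=1+\frac{|z-\zeta|}{bD},\qquad B=\{Y\le2\},\qquad A_t=\{|t-\tau'|\rho\le\delta\}.$$
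On $A_t$ we have $|e_t|\le2\delta$, and therefore
$$|g_t|\le Y|e_t|/\delta\le2Y.\tag{10}$$
Summing (9) over shells gives
$$\mathsf G(e^{2Y}\mathbf 1_{B^c})\le\sum_{j\ge1}e^{2(j+2)}\varepsilon^j\le C\varepsilon,\qquad\mathsf G(e^{2Y})\le C.\tag{11}$$

*Step 2: the true kernel sees the variation under $\mathsf G$.* Call $t$ good if $\Pi_t(A_t)\ge1/2$. For good $t$, (10) and (11) give
$$N_t\le2\,\mathsf G(e^{g_t}\mathbf 1_{A_t})\le C .$$
For a fixed $s'$, the times with $s'\in A_t$ form an interval with one endpoint at $\tau'$. Its length is $\ell=\min(1,\delta/\rho)$. At least half of this interval is good, for the following reasons.

- If $\lambda=1$, then $\tau'=0$ almost surely. A bad time $t\le\ell$ has $q_t>\delta^2/(2\ell^2)$. Such times have measure at most $2\ell^2q/\delta^2\le\ell/2$.
- In general, a bad time has $q_t>\delta^2/2$. Such times have measure at most $2q/\delta^2\le1/(2\Gamma)=\delta/(4L)\le\ell/2$, because $\rho\le2L$.

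On $A_t\cap B$ we have $e^{g_t}\ge e^{-4}$. Restrict the integral defining $q$ to good times and to $A_t\cap B$. Fubini's theorem gives
$$Cq\ge\mathsf G(\rho^2\ell\,\mathbf 1_B)\ge\mathsf G\big(\min(\rho,\delta)^2\mathbf 1_B\big).\tag{12}$$

*Step 3: the Hellinger bound.* Fix any $t$. Let $A=\{\rho\le\delta\}\subseteq A_t$ and $f=e^{g_t/2}\mathbf 1_A$. By (10),
$$|f-1|\le C\,\frac{\sqrt q+\min(\rho,\delta)}\delta\ \text{ on }B,\qquad(f-1)^2\le e^{2Y}\ \text{ everywhere}.$$
So (11) and (12) give $\mathsf G((f-1)^2)\le C(q/\delta^2+\varepsilon)$. If $\mathsf G(A)>0$, then
$$\big(1-h(\Pi_t,\mathsf G)\big)^2\ge\frac{\mathsf G(f)^2}{N_t}=\Pi_t(A)\,\frac{\mathsf G(f)^2}{\mathsf G(f^2)}\ge\Pi_t(A)\big(1-\mathsf G((f-1)^2)\big).$$
Hence
$$h(\Pi_t,\mathsf G)\le\Pi_t(A^c)+\mathsf G((f-1)^2)\le q_t/\delta^2+C(q/\delta^2+\varepsilon).$$
This also holds trivially if $\mathsf G(A)=0$. Integrate over $t$ and use convexity. ∎

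We pass from kernels to paths with a standard Hellinger-process estimate (compare Jacod and Shiryaev, 2003, Chapter V).

**Lemma A.5.** *Let $\mathbf P$ and $\mathbf G$ be the laws of two $m$-step Markov chains with the same starting point. Let $h_j(s)$ be the squared Hellinger distance between their kernels at step $j$ and state $s$. For a measurable set $\mathcal B$, put*
$$E=\mathbb E_{\mathbf P}\sum_{j<m}(h_j\mathbf 1_{\mathcal B})(s_j).$$
*Then*
$$\mathrm{TV}(\mathbf P,\mathbf G)\le4E^{1/3}+\mathbf G(s_j\notin\mathcal B\text{ for some }j<m).$$

*Proof.* Let $\mathbf G'$ use the kernels of $\mathbf G$ on $\mathcal B$ and those of $\mathbf P$ elsewhere. Its distance to $\mathbf G$ is at most the exit probability.

Fix $x>0$. Let $\mathbf G''$ follow $\mathbf G'$ while the running sum of $h_j\mathbf 1_{\mathcal B}$, including the current step, is at most $x$. Afterwards it follows $\mathbf P$.

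Normalize the geometric mean of the kernels of $\mathbf P$ and $\mathbf G''$ at each step. This expresses $1-h(\mathbf P,\mathbf G'')$ as an expectation of a product of one-step affinities. That product is at least $1-x$ on every path, so $\mathrm{TV}(\mathbf P,\mathbf G'')\le\sqrt{2x}$.

The switch therefore has $\mathbf G''$-probability at most $E/x+\sqrt{2x}$, and this bounds $\mathrm{TV}(\mathbf G'',\mathbf G')$. Take $x=E^{2/3}$, or let $x\downarrow0$ if $E=0$. ∎

## A.4 Proof of Theorem 4.2

Here $\lambda=1$, and we write the ancestral states as $Z_j\in\mathbb R^d$. The invariant law of $G$ is $\pi=\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=\beta/(\beta+1)$. Its iterates are
$$G^m(z,\cdot)=\mathcal N\big(\beta^{-m}z,\ \sigma^2(1-\beta^{-2m})I_d\big).\tag{13}$$

**An entropy inequality.** By Lemma A.1, $\Phi_t$ pushes $\gamma*\varphi_b$ to $\mathrm{Law}(W_t)$. The measure $\Pi_t$ is the conditional law of $X_0$ given $W_t=\Phi_t(z)$. So for each $t$, the kernel $z\mapsto\Pi_t$ maps $\gamma*\varphi_b$ to $\gamma$.

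Let $H_j=\mathrm{KL}(\mathrm{Law}(Z_j)\|\gamma)$, and let $\omega_{j,t}$ be the image of $\mathrm{Law}(Z_j)$ under this kernel. Data processing gives
$$\mathrm{KL}(\omega_{j,t}\|\gamma)\le H_j+\frac d2\log\beta-\frac{b^2}{2\beta}\mathbb E|Z_j|^2\le H_j+\frac{b^2d}2-\frac{b^2}4\mathbb E|Z_j|^2.\tag{14}$$
By convexity, the right side also bounds $H_{j+1}$. Summing gives
$$\sum_{j=i}^{K-1}\mathbb E|Z_j|^2\le2dK+4H_i/b^2.\tag{15}$$

**Lemma A.6 (A mixing window).** *Let $0<\varepsilon\le1/4$ and $\Lambda=\log(2d/(b\varepsilon))$. Suppose that $K$ consecutive steps of an ancestral chain satisfy*
$$\mathbb E|M_K|^2\le U,\qquad\frac1K\sum_{j<K}\mathbb E|Z_j|^2\le C_1d/b^2,$$
*where $U\ge1$ and $C_1$ is absolute. Put $m=\lceil C\Lambda/b^2\rceil$. If $K\ge CUd\Lambda^2/(b^4\varepsilon^4)$, then at least three fifths of the indices $j\in\{0,\dots,K-m\}$ satisfy*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Z_{j+m}\mid Z_j),\pi\big)\le\varepsilon .$$

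*Proof.* It suffices to obtain $C\varepsilon$ and then rescale $\varepsilon$. At least three fifths of the indices satisfy both (6) and $\mathbb E|Z_j|^2\le10C_1d/b^2$. Fix such an index, and set
$$R_1^2=\frac{10C_1d}{b^2\varepsilon},\qquad R_2=R_1+\sqrt d+\sqrt{2\log(m/\varepsilon)}.$$
Then $|Z_j|\le R_1$ with probability at least $1-\varepsilon$.

From any such point, (13) and Pinsker's inequality give
$$\mathrm{TV}(G^m(Z_j,\cdot),\pi)\le C\beta^{-m}(R_1+\sqrt d)\le\varepsilon .$$
By Gaussian concentration and a union bound, the $G$-chain leaves $\mathcal B=\{|z|\le R_2\}$ during these steps with probability at most $\varepsilon$.

Under $G(z,\cdot)$ we have $|z-\zeta|/b\le b|z|+|\chi|$ with $\chi\sim\gamma$. Thus (9) holds on $\mathcal B$ with tail parameter $\varepsilon^3/m$ and
$$D=bR_2+\sqrt d+\sqrt{2\log(m/\varepsilon^3)},\qquad D^2\le Cd\Lambda/\varepsilon .$$
Apply Lemma A.4 at each step $i$ of the window with $c=M_i$. Then $q=\mathbb E[|M_{i+1}-M_i|^2\mid Z_i]$. By (6), the expected sum of the squared Hellinger distances on $\mathcal B$ is at most
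$$C\Big(\frac{D^2}{b^2}\cdot\frac{mU}K+\varepsilon^3\Big)\le C\varepsilon^3 .$$
Apply Lemma A.5 conditionally on $Z_j$, and use concavity of the cube root. ∎

**Proof of (a).** Take $K=\lceil CdL^2b^{-4}\log^2(2d/b)\rceil$. Consider any $K$ consecutive steps, started at a point with $|z|\le8R_0$.

By (7), $H_1\le CR_0^2\le CdL^2/b^4$. Inequality (15) with $i=1$ then gives the moment hypothesis of Lemma A.6. Apply that lemma with $U=L^2$ and $\varepsilon=1/4$.

For two such starting points, the two sets of indices intersect. At a common time, both laws are thus within $1/4$ of $\pi$. Their distance is at most $1/2$ and cannot increase afterwards. This proves (8) with $\alpha=1/2$, and Lemma A.3 gives (a). ∎

**Proof of (b).** We first bound the martingale uniformly in the number of rounds. Fix $K$. For each $k\le K$, start the ancestral chain from $Z_0\sim\gamma$ in round $k$. Let $U_K$ be the largest of the terminal moments $\mathbb E|u_0(Z_k)|^2$.

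The weights in (2) are at most one. So, for the step that averages $u_n$, Jensen's inequality gives
$$\mathrm{KL}(\Pi_t\|\gamma)\le\frac1{2b^2}\int|y_t-\zeta-t\,u_n(\zeta)|^2\,\gamma(d\zeta).\tag{16}$$
Together with (5) and linear growth, this shows that $U_K$ is finite. The martingale property gives $\gamma(|u_n|^2)\le U_K$ for $n\le K$, and $\mathbb E|M_j|^2\le U_K$ along each of these chains.

Put $t_0=b^4/64$. For $t\le t_0$, the trajectory from $Z_j$ satisfies
$$\mathbb E|y_t-Z_j|^2\le t_0\,\mathbb E\int_0^1|v_{t'}(y_{t'})|^2dt'\le t_0\,\mathbb E|M_{j+1}|^2\le t_0U_K .$$
Use (16) for $t\le t_0$ and (14) for $t>t_0$. Convexity gives
$$H_{j+1}\le(1-t_0)\Big(H_j+\frac{b^2d}2-\frac{b^2}4\mathbb E|Z_j|^2\Big)+\frac{2t_0}{b^2}\big(\mathbb E|Z_j|^2+d+2t_0U_K\big).$$
The total coefficient of $\mathbb E|Z_j|^2$ is negative, so
$$H_{j+1}\le(1-t_0)H_j+b^2d+t_0U_K/16 .$$
Since $H_0=0$, we get $H_j\le64d/b^2+U_K/16$. Now (G) and (5) imply
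$$U_K\le2L^2+4d+512d/b^2+U_K/2 .$$
Hence $U_K\le U:=4L^2+1032d/b^2$ for every $K$.

Consider the chain started in round $K$. By (15) with $i=0$, Lemma A.6 applies with $\varepsilon=\epsilon^2/(8U)$ once $K\ge(CdL/(b\epsilon))^C$. Choose an index $j$ that it supplies, and put
$$Q=\mathrm{Law}(Z_{j+m}\mid Z_j),\qquad\omega=\mathrm{Law}(Z_{j+m}),\qquad f=u_{K-j-m}.$$
Then $\mathbb E\,\mathrm{TV}(Q,\omega)\le2\varepsilon$, while $Qf=M_j$ and $\omega f=\mathbb EM_0=c_K$. The Cauchy–Schwarz inequality gives
$$|Qf-\omega f|^2\le2\,\mathrm{TV}(Q,\omega)\big(Q|f|^2+\omega|f|^2\big).$$
Applying it again under the expectation,
$$\mathbb E|M_0-c_K|\le\mathbb E|M_j-c_K|\le\sqrt{8U\varepsilon}=\epsilon .$$
Since $M_0=T_K(Z_0)-Z_0$, this proves (b). ∎

## A.5 Proof of Proposition 4.3

By Lemma A.1, $T_{k+1}$ pushes $\gamma*\varphi_b$ to $\mu_k*\varphi_b$. Also
$$\mathrm{KL}(\gamma\,\|\,\gamma*\varphi_b)=\tfrac d2\big(\log\beta+\beta^{-1}-1\big)\le db^4/4 .$$
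Pinsker's inequality gives $\mathrm{TV}(\mu_{k+1},\mu_k*\varphi_b)\le b^2\sqrt{d/8}$. Convolution does not increase total variation, so the first claim follows by induction.

For the second, let $T_0$ add $\operatorname{sign}(z_1)$ to the first coordinate and fix the others. By (1), every later generator also acts on the first coordinate alone, so we may take $d=1$.

The law $\mu_0$ gives no mass to $(-1,1)$. It therefore has positive Prokhorov distance from the weakly closed family $\{\mathcal N(c,1):c\in\mathbb R\}$. By the first claim, the Prokhorov distance from $\mu_k$ to $\mu_0$ tends to zero uniformly as $kb^2\to0$. Finally, $W_1$ is at least the square of the Prokhorov distance. ∎

## A.6 Proof of Theorem 4.5

**Proof of (a).** Let $V(s),V(s')\le8R_0$. The vector in the exponent of (2) has norm at most $16R_0+2L\le18R_0$, and the normalizing constant is at most one. Since $r(V\le8R_0)\ge1/2$, all the measures $P_k(s,\cdot)$ with $V(s)\le8R_0$ share a component of mass
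$$\alpha=\tfrac12\exp(-162R_0^2/b^2).$$
This gives (8) for every $K\ge1$, and Lemma A.3 applies.

For forward or reverse Euler integration, replace the time integral in (2) by the average over the evaluation nodes, weighted by step length. Identity (3) and the bound $|y_t-a|\le L$ still hold. These are the only properties of the trajectory used above and in Lemmas A.2 and A.3. ∎

For (b), we need three properties of the frozen chain. We regard $\pi$ as a law on synthetic states. Note that $\kappa\ge1/\lambda$, since the supremum of a ratio of probability densities is at least one.

**Lemma A.7.** *Let $\lambda>0$ and $|c|\le L$. The kernel $G_c$ has an invariant law $\pi_c\ge\kappa^{-2}\pi$. With $z=\zeta_c(s)$ and $J(z)=\kappa(\beta/b^2)^{d/2}e^{|z|^2/2}$,*
$$\mathrm{TV}\big(G_c^m(s,\cdot),\pi_c\big)\le J(z)\Big(1-\frac{b^2}{8\kappa^2}\Big)^{m-1}.$$
*Moreover, (9) holds whenever $D^2\ge2\log(J(z)/\varepsilon)$.*

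*Proof.* Write $w(z,\zeta)=e^{-|z-\zeta|^2/2b^2}$, and evaluate functions of position at a state through $\zeta_c$. Put
$$F_c(z)=\int w(z,\zeta_c(s'))\,r(ds'),\qquad F(z)=\int w(z,\zeta)\,\gamma(d\zeta)=(b^2/\beta)^{d/2}e^{-|z|^2/2\beta}.$$
The definition of $\kappa$ gives $\lambda F\le F_c\le\kappa\lambda F$.

*Invariant law.* The chain is reversible with respect to $\pi_c=F_c\,r/N$, where $N=\int F_c\,dr\le1$. By symmetry of $w$,
$$N\le\kappa\lambda\int F\,dr=\kappa\lambda\int F_c\,d\gamma\le\kappa^2\lambda^2\int F\,d\gamma .$$
On synthetic states, $F_c\,r\ge\lambda^2F\gamma$. Since $\pi\propto F\gamma$, we get $\pi_c\ge\kappa^{-2}\pi$.

*Spectral gap.* For a scalar function $f$, put
$$\mathcal E=\tfrac12\iint(f(s)-f(s'))^2\,w\,dr\,dr .$$
Subtract a constant so that $\pi(f)=0$. The Gaussian kernel $G$ has eigenvalues $\beta^{-n}$, $n\ge0$, and hence spectral gap $b^2/\beta$. Therefore
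$$I:=\lambda^2\int f(\zeta,0)^2F(\zeta)\,\gamma(d\zeta)\le2\mathcal E/b^2 .$$
Synthetic states contribute at most $\kappa I$ to $\int f^2F_c\,dr$. Real states contribute at most
$$\kappa\lambda(1-\lambda)\iint f(x,1)^2\,w(x-c,\zeta)\,\gamma(d\zeta)\,p(dx)\le2\kappa\mathcal E+2\kappa^2I .$$
Here we used $f(x,1)^2\le2(f(x,1)-f(\zeta,0))^2+2f(\zeta,0)^2$ and $F_c\le\kappa\lambda F$. Thus
$$\int f^2F_c\,dr\le8\kappa^2\mathcal E/b^2,$$
so the gap of $G_c$ is at least $b^2/(8\kappa^2)$. Its spectrum is nonnegative because $w$ is a positive semidefinite kernel.

*Mixing and tails.* The Cauchy–Schwarz inequality gives
$$|\zeta|^2/\beta\le|z|^2+|z-\zeta|^2/b^2.\tag{17}$$
The density of $G_c(s,\cdot)$ with respect to $\pi_c$ is $Nw(z,\zeta)/(F_c(z)F_c(\zeta))$. By (17), it is at most $J(z)^2$. Its $L^2(\pi_c)$ norm is therefore at most $J(z)$, and the gap gives the mixing bound.

Finally, the probability in (9) is at most $e^{-j^2D^2/2}/F_c(z)\le J(z)e^{-j^2D^2/2}\le\varepsilon^j$. ∎

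The general bound on $\kappa$ in Section 4.3 follows from (17) with $z$ and $\zeta$ exchanged. If $p$ has a bounded density, then $p(\cdot+c)\le\|p\|_\infty(2\pi)^{d/2}e^{2L^2}\gamma$ for $|c|\le L$. Convolving with $\varphi_b$ gives a bound independent of $b$.

**Proof of (b).** Let $\varepsilon=1/(C_2\kappa^2)$, with $C_2$ a large absolute constant. Choose the following parameters in order.

1. Put $R_1=9R_0/\varepsilon$.
2. Take the least $m$ for which the mixing bound of Lemma A.7 is at most $\varepsilon$ for all $|z|\le R_1+L$.
3. Put $R_2=m(R_1+R_0)/\varepsilon$.
4. Put $D^2=2\log(mJ(z)/\varepsilon^3)$, evaluated at $|z|=R_2+L$.
5. Put $K=\lceil6m^2L^3D^3/(b^3\varepsilon^3)\rceil$.

Each is at most $(C\kappa dL/b)^C$.

Start $K$ consecutive ancestral steps from a state with $V\le8R_0$. Fix an index $j$ satisfying (6) with $U=L^2$. Lemma A.2 gives $\mathbb EV(s_j)\le9R_0$, so $V(s_j)\le R_1$ with probability at least $1-\varepsilon$.

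Condition on such a state $s_j$, and freeze $c=M_j$. Lemma A.2 also applies to $G_c$. By Markov's inequality and a union bound, the frozen chain leaves $\mathcal B=\{V\le R_2\}$ during the window with probability at most $\varepsilon$. After $m$ steps, its law is within $\varepsilon$ of $\pi_c$.

On $\mathcal B$, Lemma A.4 applies with tail parameter $\varepsilon^3/m$. At step $i$ of the window, its quantity $q$ has unconditional expectation
$$\mathbb E|M_{i+1}-M_j|^2\le\mathbb E|M_{j+m}-M_j|^2\le10mL^2/K .$$
The expected sum of the squared Hellinger distances on $\mathcal B$ is thus at most
$$C\Big(m\cdot\frac{LD^3}{b^3}\cdot\frac{mL^2}K+\varepsilon^3\Big)\le C\varepsilon^3 .$$
By Lemma A.5, $\mathrm{Law}(s_{j+m})$ is within $C\varepsilon$ of the mixture $\mathbb E\,\pi_{M_j}$. This mixture dominates $\kappa^{-2}\pi$.

For two starting states with $V\le8R_0$, choose an index satisfying (6) for both chains. Their laws at time $j+m$, and hence at time $K$, have distance at most
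$$1-\kappa^{-2}+2C\varepsilon\le1-\kappa^{-2}/2 .$$
Lemma A.3 now gives $K_0=6\kappa^2K$. ∎

## A.7 Proof of Theorem 5.1

**Proof of (a).** Let $\nu_k=(T_k^{-1})_\#p_b$ be the law of $\hat Z$ in round $k$. By Lemma A.1, the diffeomorphism $T_{k+1}$ pushes $\mathrm{Law}(\theta\hat Z+b\xi)$ to $p_b$. Thus $\nu_{k+1}=\mathrm{Law}(\theta\hat Z+b\xi)$. Since $\theta^2+b^2=1$, induction gives
$$\nu_k=\mathrm{Law}\big(\theta^k\hat Z_0+\sqrt{1-\theta^{2k}}\,\xi\big),$$
where $\hat Z_0\sim\nu_0$ and $\xi\sim\gamma$ are independent.

The same operation fixes $\gamma$. Couple $\nu_0$ and $\gamma$ optimally, and use joint convexity of relative entropy:
$$\mathrm{KL}(\nu_k\|\gamma)\le\frac{\theta^{2k}\,W_2^2(\nu_0,\gamma)}{2(1-\theta^{2k})}.$$
The left side equals $\mathrm{KL}(p_b\|\mu_k)$ because $T_k$ is a bijection. The claim follows from $\theta^{-2k}\ge e^{kb^2}$. ∎

**Proof of (b).** Lemma A.1 gives $\nu_0=\gamma$. Hence $\nu_k=\gamma$ and $\mu_k=p_b$ for all $k$.

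For straightness, we adapt the telescoping argument of Liu et al. (2023). Put
$$E_k=\mathbb E_\gamma|T_k(z)-z|^2=\mathbb E|X+b\xi'-\hat Z|^2 .$$
For the field trained in round $k+1$, Lemma A.1 and Jensen's inequality give
$$S_{k+1}+E_{k+1}=\int_0^1\mathbb E|v_t(W_t)|^2\,dt\le\mathbb E|X-\theta\hat Z|^2 .$$
Expanding the squares and using $1-\theta\le b^2$,
$$\mathbb E|X-\theta\hat Z|^2-E_k=-2b^2d+2(1-\theta)\,\mathbb E[\hat Z\cdot X]+2b\,\mathbb E[\hat Z\cdot\xi']\le2b^2L\sqrt d+2bd .$$
Sum over $0\le k<K$, and use $E_K\ge0$ and $E_0\le(L+2\sqrt d)^2$. ∎
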